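# A Counting Proof that the Group Linking Method Yields Minimal Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A large finite state machine is a meaningful benchmark for learning only if no smaller machine has the same behavior. Giles, Horne and Lin proved this for every machine built by their Group Linking Method: with $n$ input taps and $m$ output taps, all $2^{n+m}$ states are needed. Most of their proof is devoted to showing that every state is reachable. We replace that part, which takes four lemmas and an auxiliary graph, with a single count of the reachable states. The count rests on the fact that $ab\le a+b$ for $a,b\in\{1,2\}$, with equality only when $a=b=2$. The proof is self-contained and covers all $n,m\ge 1$.

## 1 Introduction

### 1.1 Background

In a finite memory machine (FMM), a bounded window of past inputs and outputs determines the state (Kohavi, 1978). Recurrent networks with delayed inputs and output feedback have the same structure (Narendra and Parthasarathy, 1990), and they have been trained to learn FMMs with hundreds of states (Giles et al., 1994; Giles et al., 1995). The target machines came from the *Group Linking Method* (GLM), which was later proposed as a general source of benchmarks (Lin and Giles, 2007). The main theorem about the method, Theorem 1 of (Giles et al., 1994), says that all its machines are minimal.

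### 1.2 Earlier Work on Minimality

Minimality follows once the states are known to be distinguishable and reachable. Reachability is the harder part, and (Giles et al., 1994) obtains it in five steps:

1. Each state has two incoming and two outgoing arcs (their Property 2).
2. A connected graph with these degrees is strongly connected (their Lemma 2).
3. The states of a group are connected to each other by arcs followed alternately forward and backward (their Lemma 3).
4. An auxiliary graph on the groups is strongly connected (their Definition 4 and Lemma 4).
5. The state graph is therefore connected, and so strongly connected (their Lemma 5).

The detour through undirected connectivity is made because paths in the auxiliary graph need not be runs of the machine. This is the simplest earlier proof known to us, although we have consulted only the abstracts of the 1995 and 2007 articles.

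Our proof needs no degree calculation, undirected paths or auxiliary graph. One chain of inequalities, (2) below, shows directly that the set of reachable states is closed under shifting *arbitrary* bits into the two delay lines.

That chain is the contribution of this note, and the other ingredients are known. The distinguishability argument is essentially that of (Giles et al., 1994). The fact that shifts can load any word into a register is familiar from de Bruijn graphs (de Bruijn, 1946) and also underlies step 4 above. Bounding a set of pairs by the product of the sizes of its projections is the trivial planar case of the inequality in (Loomis and Whitney, 1949). No result from these papers is assumed below.

## 2 Finite Memory Machines and Group Linking

### 2.1 Finite State Machines

A *finite state machine* (FSM) with binary input and output has a finite state set $Q$, an initial state $q_0$, and functions $\delta:Q\times\{0,1\}\to Q$ and $\lambda:Q\times\{0,1\}\to\{0,1\}$. On reading $u$ in state $q$, it emits $\lambda(q,u)$ and moves to $\delta(q,u)$.

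A state $q$ is *reachable* from $p$ if some input string, possibly empty, leads from $p$ to $q$. Two states are *distinguishable* if some input string produces different output strings from them. An FSM is *minimal* if no FSM with fewer states computes the same map from input strings to output strings.

### 2.2 Groups and Shifts

Fix $n,m\ge1$ and let $L=\max(n,m)$. Our states are the possible contents of an input delay line and an output delay line,

$$Q=\{0,1\}^n\times\{0,1\}^m,$$

with the oldest bit of each line written first.

**Definition 1** For words $\alpha\in\{0,1\}^{n-1}$ and $\beta\in\{0,1\}^{m-1}$, the four states $(s\alpha,\,t\beta)$ with $s,t\in\{0,1\}$ form a *group* $G$. For bits $u$ and $y$, write

$$G[u/y]=(\alpha u,\ \beta y).$$

The *shift* by $u/y$ is the map on $Q$ that sends each state of each group $G$ to $G[u/y]$. □

Thus the groups partition $Q$, and a shift discards the oldest bit of each line and appends a new one. Two properties can be read off from the definition.

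**Property 1** A state equals $G[u/y]$ for exactly one triple $(G,u,y)$. □

**Property 2** Any $L$ consecutive shifts overwrite both lines completely. The result does not depend on the starting state, and a suitable choice of shifts makes it any given element of $Q$. □

### 2.3 The Group Linking Method

An output function $\lambda$ on $Q$ defines an FMM, which moves by shifting in its own input and output:

$$\delta(q,u)=G\big[u/\lambda(q,u)\big]\qquad\text{for } q\in G. \tag{1}$$

The initial state $q_0$ has zeros in both lines.

**Definition 2** (Giles et al., 1994) Call the pair $\big(\lambda(q,0),\lambda(q,1)\big)$ the *response* of $q$. The FMM (1) is a *GLM machine* if different states of the same group always have different responses. □

The responses may be assigned independently in each group, and we assume no relation between these assignments.

## 3 A Proof of Minimality

### 3.1 Distinguishability

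**Lemma 1** Any two different states of a GLM machine are distinguishable. □

**Proof:** Feed $L$ zeros to both states. If the outputs differ, we are done. Otherwise the two runs undergo the same shifts, so they merge by Property 2. One step before they first merge, they are in different states with a common successor. These states lie in the same group by Property 1, so their responses differ. A suitable input bit at that step therefore produces different outputs.

Q.E.D.

### 3.2 Reachability

From a given state, the machine can perform only two of the four shifts. The following count shows that the other two also lead to reachable states.

**Lemma 2** In a GLM machine, every state is reachable from every state. □

**Proof:** Let $R$ be the set of states reachable from some fixed state. For each group $G$ that meets $R$, put

$$a_G=\big|\{y: G[0/y]\in R\}\big|,\qquad b_G=\big|\{y: G[1/y]\in R\}\big|.$$

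If $q\in R\cap G$, then both successors of $q$ lie in $R$. By (1), $\lambda(q,0)$ is one of the values counted by $a_G$, and $\lambda(q,1)$ is one of those counted by $b_G$. Hence $a_G,b_G\in\{1,2\}$, and since the states of $G$ have different responses, $|R\cap G|\le a_Gb_G$. Summing over the groups that meet $R$ gives

$$|R|\ \le\ \sum_G a_Gb_G\ \le\ \sum_G\,(a_G+b_G)\ \le\ |R|. \tag{2}$$

The middle inequality holds term by term, since $1\cdot1<1+1$, $\ 1\cdot2<1+2$ and $2\cdot2=2+2$. The last holds because the sum counts states $G[u/y]$ of $R$, none of them twice by Property 1.

Equality must hold throughout (2), so $a_G=b_G=2$ for every group that meets $R$. In other words, all four shifts of any state in $R$ lie in $R$. Since $R$ is nonempty, Property 2 gives $R=Q$.

Q.E.D.

### 3.3 The Minimality Theorem

**Theorem 1** For all $n,m\ge1$, every GLM machine with $n$ input taps and $m$ output taps is a minimal FSM with $2^{n+m}$ states. □

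**Proof:** By Lemma 2, each $q\in Q$ is reached from $q_0$ by some string $w_q$. By Lemma 1, when $p\ne q$ some continuation produces different outputs after $w_p$ and after $w_q$. Any FSM with the same behavior must therefore send the $2^{n+m}$ strings $w_q$ to different states.

Q.E.D.

These machines also have minimal order in the sense of (Giles et al., 1994). An implementation with fewer than $n+m$ binary taps would have fewer than $2^{n+m}$ states, which Theorem 1 rules out.

## 4 Conclusions

The minimality theorem follows from two direct uses of the rule that states in a group respond differently. First, two runs can merge only from within a group, where one input bit separates them. Second, the reachable states of a group number at most $a_Gb_G$, while $a_G+b_G$ of its shifts are reachable. Comparing the totals forces all four shifts to be reachable.

Nothing is lost in the simplification. The proof applies to every assignment of responses that the GLM allows, and Lemma 2 gives the strong connectivity obtained in the original argument. Short delay lines need no separate treatment, whereas the degree property in the original proof is stated only for $n,m>2$.
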